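# SWITCHING ON A BUDGET: THE CUBE-ROOT DIMENSION RATE OF TARGET-COVERED OFF-POLICY EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Off-policy evaluation estimates a target policy's return from trajectories generated by another policy. Under replacement-policy linear realizability and target coverage, the best previous guarantee uses $\tilde O(CH^6d/\varepsilon^2)$ trajectories, where $C$ is the coverage coefficient, $H$ the horizon and $d$ the feature dimension. We prove that
$$\tilde O\!\left(\frac{CH^4d^{1/3}}{\varepsilon^2}+\frac{CH^{14/3}d}{\varepsilon^{4/3}}\right)$$
trajectories suffice. The estimator uses polynomially many real-arithmetic operations, does not know the logger, and needs no bound on feature or parameter norms. We also prove that both terms are necessary, up to logarithms and powers of $H$, once the horizon is at least logarithmic in the sample size. The first term is necessary already at $H=3$. Together these results determine the joint minimax dependence on coverage, dimension and accuracy. The horizon exponents remain unmatched.

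## 1 INTRODUCTION

Logged experience is often the only evidence available about a policy before it is deployed. Off-policy evaluation (OPE) turns this evidence into an estimate of the policy's return. Coverage and realizability of the target's own values do not make the task tractable (Jia et al., 2024), but linear realizability of further policies does. Tkachuk et al. (2026) obtain a polynomial sample count when all policies are realizable and covered and the logger is known. Anonymous (2026) needs coverage of the target alone, and realizability only for policies that replace some logged actions by target actions. That paper proves a count of $\tilde O(CH^6d/\varepsilon^2)$ and leaves the joint rate open. Its benchmarks show separately that $CH^2/\varepsilon^2$ and $Cd/\log d$ trajectories are needed. We ask how dimension and accuracy interact.

Two answers are natural. The upper bound suggests $d/\varepsilon^2$, while the theory under Bellman completeness suggests a dimension-free leading term (Duan et al., 2020). The truth lies between them, because there are two kinds of states. At a *live* state, replacing the logged action can change a value. The features determine how often the target visits such a state, so coverage makes it cheap to correct. At an *inert* state no correction is needed, yet attempting one can add a large variance. The learner cannot tell the two kinds apart. We allow it $K$ times the variance needed to correct the live states, and show that it can then reduce the bias by a factor $K$. Balancing $\sqrt{K/N}$ against $K^{-1}\sqrt{d/N}$ gives $K=d^{1/3}$.

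We make two contributions. **1) A smaller sample count under weaker assumptions.** Theorem 3.1 and Corollary 3.2 reduce the coefficient of $\varepsilon^{-2}$ from $CH^6d$ to $CH^4d^{1/3}$ and remove the norm bounds. Up to logarithms, the ratio of the new count to the old one is $H^{-2}d^{-2/3}+(\varepsilon/H^2)^{2/3}$. **2) A lower bound with the same two terms.** Theorem 5.1 matches every exponent of coverage, dimension and accuracy. In particular, no estimator has a dimension-free leading term in this model.

## 2 FROM REPLACEMENT POLICIES TO LIVE STATES

**Model and observations.** We work in the model of Anonymous (2026). The MDP has finite layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, a finite action set $\mathcal A$, a known initial state, transition kernels $P_h$, and rewards in $[0,1]$. The learner observes $N$ iid complete trajectories from an unknown Markov logger $b$. It must estimate the return $J(e)$ of a known Markov target $e$.

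Let $d_h^e$ be the target's state law and $\mu_h$ the logger's state–action law at stage $h$. For a function $g$ on pairs, write $g(s,\pi)=\sum_a\pi_h(a\mid s)g(s,a)$, and write $\mu(g)$ for its integral under a measure $\mu$. A pair is *logged* if $b_h(a\mid s)>0$.

A *replacement policy* draws $a$ from $b_h(\cdot\mid s)$ and then, with an arbitrary probability depending on $(h,s,a)$, substitutes a fresh draw from $e_h(\cdot\mid s)$. The class $\mathcal R$ of these policies contains $b$ and $e$. Given known features $\phi_h:\mathcal S_h\times\mathcal A\to\mathbb R^d$, put $\mathcal V_h=\{\phi_h^\top\theta:\theta\in\mathbb R^d\}$.

**Assumption 1** (Replacement realizability). For every $\rho\in\mathcal R$ and every $h$, the action value $q_h^\rho$ belongs to $\mathcal V_h$.

**Assumption 2** (Target coverage). A known $C\ge1$ satisfies $d_h^e(s)e_h(a\mid s)\le C\mu_h(s,a)$ at all stages and pairs.

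These are the assumptions of Anonymous (2026) with the norm bounds deleted. Summing Assumption 2 over actions gives a second domination:
$$\xi_h(s,a):=d_h^e(s)b_h(a\mid s)\le C\mu_h(s,a).$$

### 2.1 Visits to live states are linear

Call $s\in\mathcal S_h$ *live* if $q_h^\rho(s,a)\ne q_h^\rho(s,e)$ for some logged pair $(s,a)$ and some $\rho\in\mathcal R$. Otherwise call it *inert*. Let $\mathcal Q_h=\operatorname{span}\{q_h^\rho:\rho\in\mathcal R\}\subseteq\mathcal V_h$.

**Lemma 2.1** (Live and inert states).

1. *Every $q\in\mathcal Q_h$ satisfies $q(s,a)=q(s,e)$ at logged pairs with $s$ inert.*
2. *If $t>h$, $\pi\in\{b,e\}$ and $g:\mathcal S_t\to\mathbb R$ vanishes on inert states, then $(s,a)\mapsto\mathbb E_\pi[g(S_t)\mid S_h=s,A_h=a]$ belongs to $\mathcal Q_h$.*

### 2.2 Stopped returns and their residuals

Fix sets $G_h$ of pairs and functions $\hat v_h:\mathcal S_h\to[0,H-h+1]$. Along a logged trajectory, set $U_{H+1}=0$ and
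$$Y_h=R_h+U_{h+1},\qquad U_h=\begin{cases}\hat v_h(S_h),&(S_h,A_h)\in G_h,\\ Y_h,&\text{otherwise.}\end{cases}$$
Then $Y_h\in[0,H-h+1]$. Let $q_h(s,a)$ be the mean of $Y_h$ when the trajectory starts from $(s,a)$ and follows $b$. Define the residual
$$f_h(s,a)=q_h(s,e)-\mathbf 1_{G_h^c}(s,a)\,q_h(s,a)-\mathbf 1_{G_h}(s,a)\,\hat v_h(s).$$

**Lemma 2.2** (Residual identity). *For any such choice,*
$$J(e)=\mathbb E_bU_1+\sum_{h=1}^H\xi_h(f_h).\tag{1}$$
*If all pairs in $G_t$ have live states for every $t>h$, then $q_h\in\mathcal Q_h$. If this also holds for $t=h$, then $f_h$ vanishes at logged pairs with inert states.*

Earlier analyses treat the sum in (1) as error. Our estimator estimates it.

## 3 ESTIMATOR AND GUARANTEE

Table 1: **Trajectory counts, up to logarithms.** Theorem 5.1 gives the conditions for the last row.

| Result | Policies realized | Coverage | Count | Knows $b$ |
|---|---|---|---|---|
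| Tkachuk et al. (2026) | All | All policies | $C_{\rm all}^5H^7d^3/\varepsilon^2$ | Yes |
| Anonymous (2026) | Replacements | Target | $CH^6d/\varepsilon^2$ | No |
| Corollary 3.2 | Replacements | Target | $CH^4d^{1/3}/\varepsilon^2+CH^{14/3}d/\varepsilon^{4/3}$ | No |
| Lower bound | Replacements | Target | $CH^2d^{1/3}/\varepsilon^2+CH^{4/3}d/\varepsilon^{4/3}$ | No |

Append a constant feature, which at most doubles $d$. Let $L=\lceil L_0\log N\rceil$ for a sufficiently large absolute constant $L_0$. Let $n$ be the largest multiple of $HL$ with $(2L+3)n\le N$, and set
$$x=\frac{CdL^3}{n},\quad\gamma=\sqrt x,\quad\eta=LH^2\gamma,\quad\tau=\frac x\eta,\quad\kappa=\frac{C}{nH\gamma},\quad K=32\min\{d^{1/3},x^{-1/4}\}.$$
If $n=0$ or $H\gamma>1/10$, output zero. Otherwise split the data into $H$ *pilot blocks* $D_h$ of size $2n/H$, $L$ *regression blocks* $E_l$ of size $2n$, and one *transport block* of size $n$.

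For a block and a stage, let $V$ be the sum of $\phi_h\phi_h^\top$ over the block and $V'$ the sum over its first half. A pair is *regular* for the block if $\phi_h\phi_h^\top\preceq V'$. The least-squares fit is $V^+\sum\phi_hY_h$, where $V^+$ is the pseudoinverse.

**Algorithm 1: Budgeted correction.** Stage subscripts are omitted where the stage is fixed.

**Step 1: pilot.** For $h=H,\dots,1$, fit $Y_h$ on $D_h$ and clip the predictions to $[0,H-h+1]$, obtaining $\hat q$. Let $w=(\phi^\top V^+\phi)^{1/2}$ at regular pairs and $w=1$ elsewhere. Define $\hat v(s)=\hat q(s,e)$ and
$$\beta(s,a)=\sqrt L\,[w(s,e)+w(s,a)]+1/n,\qquad G=\{(s,a):|\hat v(s)-\hat q(s,a)|>H\beta(s,a)\}.$$

**Step 2: residual estimates.** At each stage, let $V_l$ and $\hat\theta_l$ be the design and fit from $E_l$. A pair is *good* if it is regular for every $E_l$, and *bad* otherwise. Choose a square matrix $W$ with $W^\top W=L^{-1}\sum_lV_l^+$. Put $\bar\phi=\phi\mathbf 1_{\rm good}$, $\psi=W\bar\phi$ and
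$$\begin{aligned}
\hat f_l(s,a)&=[\bar\phi(s,e)-\mathbf 1_{G^c}\bar\phi(s,a)]^\top\hat\theta_l-\mathbf 1_G\hat v(s),\\
\zeta(s,a)&=\psi(s,e)-\mathbf 1_{G^c}\psi(s,a),\\
c(s,a)&=\beta(s,a)^2/H+\mathbf 1_{\rm bad}(s,e)+\mathbf 1_{\rm bad}(s,a).
\end{aligned}$$

**Step 3: transport.** Give trajectory $i$ of the transport block the weight $p_{1,i}=1/n$. For $h=1,\dots,H-1$, write $(s_i,a_i)$ for its stage-$h$ pair and $p_i=p_{h,i}$. The variables are a kept mass $k_i\in[0,p_i]$, sent masses $t_{ia}\in[0,(p_i-k_i)e_h(a\mid s_i)]$, and a received mass $u_i\in[0,\kappa]$. Require $t_{ia}=0$ if $(s_i,a)$ is bad, and $u_i=0$ if $(s_i,a_i)$ is bad. Minimize, to accuracy $\gamma^2$,
$$\Phi=\gamma\sum_ik_i+\sum_i\Big(p_i-k_i-\sum_at_{ia}\Big)+\sqrt{2n}\,\Big\|\sum_{i,a}t_{ia}\psi(s_i,a)-\sum_iu_i\psi(s_i,a_i)\Big\|.$$
Set $p_{h+1,i}=k_i+u_i$.

**Step 4: selection.** Fix a stage. A subscript $i$ on a function denotes its value at $(s_i,a_i)$. All sums in this step run over $\mathcal I=\{i:c_i\le\tau\}$. For scores $m_i\ge0$, let $\mathrm{Pack}(m)$ maximize $\sum m_iz_i$, to accuracy $K^{-1}\sum m_i$, over
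$$\mathcal K=\Big\{z\in[0,1]^{\mathcal I}:\ \sum p_iz_i\zeta_i\zeta_i^\top\preceq\frac{Kx}{d}I,\quad\sum p_iz_ic_i\le4Kx\Big\}.$$
Initialize $\lambda=\mathrm{Pack}(p)$. For $l=1,\dots,L-1$, compute
$$\omega_i=\frac{p_i(1-\lambda_i)}{1+c_i/(Kx)},\qquad A=\Big(\frac xdI+\sum\omega_i\zeta_i\zeta_i^\top\Big)^{-1},$$
$$y_i=\hat f_{l,i}-\zeta_i^\top A\sum_j\omega_j\zeta_j\hat f_{l,j},\qquad\sigma_i=\frac{HLx}{d}\|A\zeta_i\|.$$
Let $z$ be the output of Pack for the scores $\omega_i(|y_i|+\sigma_i)^2$, and update $\lambda_i\leftarrow\lambda_i+(1-\lambda_i)z_i$. After the last round, set $\hat F_h=\sum p_i\lambda_i\hat f_{L,i}$.

**Output.** Return $\hat J=\bar U_1+\sum_h\hat F_h$, where $\bar U_1$ is the average of $U_1$ over the transport block.

**Theorem 3.1** (Evaluation at the cube-root rate). *There is an absolute constant $c_0$ such that, under Assumptions 1 and 2 and for every $N\ge2$, Algorithm 1 satisfies*
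$$|\hat J-J(e)|\le c_0(\log N)^5\left[H^2\sqrt{\frac{Cd^{1/3}}N}+H^{7/2}\Big(\frac{Cd}N\Big)^{3/4}\right]$$
*with probability at least $3/4$. It uses $\mathrm{poly}(N,H,d,|\mathcal A|)$ exact real-arithmetic operations.*

**Corollary 3.2** (Sample count). *For $0<\varepsilon\le H$ and $0<\delta\le1/2$, the median of $O(\log(1/\delta))$ independent runs has error at most $\varepsilon$ with probability at least $1-\delta$, using*
$$\tilde O\!\left(\frac{CH^4d^{1/3}}{\varepsilon^2}+\frac{CH^{14/3}d}{\varepsilon^{4/3}}\right)\log\frac1\delta$$
*trajectories. The hidden factor is polylogarithmic in $C,H,d$ and $H/\varepsilon$.*

## 4 WHY A CUBE ROOT IS ENOUGH

This overview ignores logarithms and powers of $H$, so that $x\approx Cd/N$. Sections A–C contain the proof.

### 4.1 Recovering the target's weights on live states

The pilot leaves residuals of size $\sqrt x$ that vanish on inert states. To estimate (1), we therefore need $\xi_h$ only on live states. Step 3 passes weight to trajectories whose features reproduce those of the target's actions. When the receivers are full, a trajectory keeps its weight. By Lemma 2.1, keeping weight at an inert state does not distort later live states. Duality and coverage show that little weight is kept at live states. The weighted sample then integrates $f_h$ with error $x^{3/4}$.

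### 4.2 Spending the budget

The live trajectories together use only a $1/K$ share of the budget in $\mathcal K$. One call to Pack therefore leaves them with only an $O(1/K)$ share of any score. The first call makes the uncorrected live mass $O(1/K)$. On its own, this reduces the bias only to $\sqrt{x/K}$.

The later calls also reduce the uncorrected *squared residual* from $x$ to $x/K$. They cannot use $\hat f^2$ as a score, because inert states may concentrate in directions where regression noise is large. However, $f$ is supported on live states, whose covariance is small, so $f$ correlates weakly with those directions. The ridge step removes the directions, retains a constant share of the signal, and leaves noise of squared size $x$. Repeating it gives a contraction.

Cauchy–Schwarz now bounds the bias by $\sqrt{(1/K)(x/K)}$. Adding the noise and the truncation error of the selected corrections gives
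$$\frac{\sqrt x}{K}+\sqrt{\frac{Kx}{d}}+Kx.$$
Our choice of $K$ makes this of order $d^{-1/3}\sqrt x+x^{3/4}$.

## 5 WHAT THE ASSUMPTIONS FORCE

Both balances in the last display are unavoidable.

**Theorem 5.1** (Lower bound). *There are absolute constants $c_1>0$ and $d_0$ with the following property. Let $d\ge d_0$, $C\ge4$ and $N\ge1$, and consider either case:*

*(a) $H\ge2\log_2N+20$ and $\Delta=\min\big\{1,\sqrt{Cd^{1/3}/N}+(Cd/N)^{3/4}\big\}$;*

*(b) $H\ge3$, $N\ge Cd$ and $\Delta=\sqrt{Cd^{1/3}/N}$.*

*There is a family of instances satisfying Assumptions 1 and 2, with common spaces, features and target, such that every estimator has, on some instance,*
$$\mathbb P\Big(|\hat J-J(e)|\ge\frac{c_1H\Delta}{\log^3d}\Big)\ge\frac14.$$
*Feature norms are at most $1$ and realizing parameters have norm at most $H\sqrt d$.*

In case (a), Theorems 3.1 and 5.1 differ by at most $H^{5/2}$ times logarithms, after capping the error at $H$. For each fixed $H\ge3$ and $N\ge Cd^{7/3}$, case (b) shows that the minimax error is $\tilde\Theta(\sqrt{Cd^{1/3}/N})$.

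The construction in Section D has about $d$ ordinary actions, and all but a fraction $\alpha$ of them share one value $v$. With $n\approx N/C$ useful trajectories, the exceptional actions can conceal a change of about $\alpha\sqrt{d/n}$ in $v$. Coverage forces the logger to probe $v$ directly only about $\alpha n$ times. If the probe is a single action, these observations miss the change when $\alpha=d^{-1/3}$. If the probe occasionally plays one of many rare actions, they miss it when $\alpha=(d/n)^{1/4}$.

## 6 RELATED WORK AND DISCUSSION

**Policy-value realizability.** The closest work is Anonymous (2026). From it we take the replacement class, the telescoping argument under $\xi_h$, actionwise clipping, and the coupling to an auxiliary recursion. Skipping states at which actions do not matter goes back to Weisz et al. (2023) and was brought offline by Tkachuk et al. (2024; 2026). Lemma 2.1 is a version of their observation for replacement policies. Zheng (2026) stops returns at certified states for policy optimization, and our pilot adapts that device.

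**Dimension-free bounds and weights.** Duan et al. (2020) obtain a dimension-free leading term under Bellman completeness. Amortila et al. (2026) and Li & Jiang (2026) obtain such terms with coverage measured through projected dynamics. Theorem 5.1 excludes such a term under Assumptions 1 and 2. Step 3 builds on the forward moment matching of Li & Jiang, adding nonnegativity, capacities and the option of keeping weight.

**Robust estimation and moment matching.** Packing programs are used for robust mean estimation by Cheng et al. (2019). The duality and Gaussian rounding in Lemma B.3 follow Depersin & Lecué (2022) and Diakonikolas et al. (2020). Our lower bound adapts moment matching for a contaminated location (Carpentier et al., 2021; Kotekal & Gao, 2024) and for bandits with an unknown logger (Ma et al., 2022). It hides latent states in large random blocks, as Foster et al. (2022) and Jia et al. (2024) do.

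**Scope and further questions.** We do not determine the horizon dependence: in the $\varepsilon^{-2}$ term, our bounds give $H^2$ and $H^4$. We prove the $\varepsilon^{-4/3}$ term necessary only for horizons at least logarithmic in $N$. The lower bound does not cover the subclass in which all policies are realizable. The constants are not optimized, finite precision is not analyzed, and the proofs are not machine-checked.

## A STRUCTURE, DESIGNS AND THE PILOT

If $n>0$, then $n\ge N/(5L)$ and $x\le5CdL^4/N$. When $n=0$ or $H\gamma>1/10$, the bound of Theorem 3.1 is at least $H$ for large $c_0$, so the output zero suffices. From now on $H\gamma\le1/10$. This implies $C,d,H\le n$, $1/n\le\gamma/4$ and $\tau\le\min\{1,\eta\}$.

An event is *likely* if it fails with probability $O(N^{-3})$. We use a bounded number of likely events per stage. All constants in $O(\cdot)$ are absolute and independent of $L_0$.

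If $X$ is a sum of independent variables in $[0,B]$, Bernstein's inequality gives
$$\mathbb P\big(|\sqrt X-\sqrt{\mathbb EX}|>2\sqrt{Bu}\big)\le2e^{-u}.\tag{2}$$
We also use the fact that a subset of a radius-$R$ ball in a $d$-dimensional normed space has an $\epsilon$-net of size at most $(1+2R/\epsilon)^d$.

### A.1 The two structural lemmas

*Proof of Lemma 2.1.* Part 1 follows from the definition by linearity. For part 2, let $z\in\mathcal S_t$ be live, with witnesses $a'$ and $\rho$. Consider two replacement policies that follow $\pi$ before stage $t$ and $\rho$ after it. At stage $t$, one replaces nothing and the other replaces only the draw $a'$ at $z$. Their stage-$h$ action values differ by
$$\mathbb P_\pi(S_t=z\mid s,a)\;b_t(a'\mid z)\,[q_t^\rho(z,e)-q_t^\rho(z,a')].$$
The last two factors are nonzero constants, so the first belongs to $\mathcal Q_h$. Take linear combinations over $z$. □

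*Proof of Lemma 2.2.* Let $v_h(s)$ be the mean of $U_h$ under $b$ starting from $s$, and let $r_h$ be the mean reward. Then $q_h=r_h+P_hv_{h+1}$ and $f_h(s,b)=q_h(s,e)-v_h(s)$. Hence
$$\xi_h(f_h)=\mathbb E_e[R_h+v_{h+1}(S_{h+1})-v_h(S_h)],$$
which telescopes to (1).

If $G_t$ has only live states, then $g_t=v_t-q_t(\cdot,b)$ vanishes on inert states. Unrolling the recursion gives $q_h=q_h^b+\sum_{t>h}\mathbb E_b[g_t(S_t)\mid S_h,A_h]$. Both remaining claims follow from Lemma 2.1. □

### A.2 Designs without norm bounds

**Lemma A.1.** *Consider a block of size $2m$, where $L$ divides $m$. At each stage it is likely that*
$$\mu(\text{not regular})\le\frac{4dL}m,\qquad\mu(\phi\phi^\top\mathbf 1_{\rm regular})\preceq\frac{2L}mV.$$
*More precisely, the failure probability is at most $2^{-L}+de^{-L/8}$.*

*Proof.* Take $k+1$ iid feature vectors, with $k=m/L$. Their leverages in their joint design sum to at most $d$. If a vector has leverage at most $1/2$, its outer product is dominated by the sum of the other $k$ outer products. By exchangeability, a fresh outer product fails to be dominated by the design of $k$ samples with probability at most $2d/k$. By Markov's inequality, the conditional failure probability is at most $4d/k$ with probability at least $1/2$. The first half of the block contains $L$ independent groups of size $k$, and one successful group proves the first claim.

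Now condition on the first half. Put $\Sigma=\mu(\phi\phi^\top\mathbf 1_{\rm regular})$ and $M=LV'+m\Sigma$. Add $L$ deterministic copies of $V'$ to the regular outer products from the second half. The sum has mean $M$, and each summand is at most $V'\preceq M/L$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) states that such a sum of independent positive semidefinite matrices dominates $M/2$, except with probability $de^{-L/8}$. The sum is at most $LV$, so $m\Sigma\preceq2LV$. □

Apply the lemma to all regression blocks. At each stage, it is likely that
$$\mu(\text{bad})\le4dL^2/n,\qquad\mu(\psi\psi^\top)\preceq(2L/n)I.\tag{3}$$
For the second bound, let $\Sigma=\mu(\bar\phi\bar\phi^\top)$. Then $\Sigma^{1/2}V_l^+\Sigma^{1/2}\preceq(2L/n)I$ for every $l$, and we average over $l$. Regularity also gives $\|\psi\|\le1$, and hence $\|\zeta\|\le2$.

Let $\mathcal Z$ be the span of the good features. It lies in the range of every $V_l$, so $W$ is injective on it. Suppose $Q=\phi^\top\theta$ and $|Q|\le1$. For $z\in\mathcal Z$,
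$$(z^\top\theta)^2\le(z^\top V_l^+z)(\theta^\top V_l\theta)\le2n\,z^\top V_l^+z.$$
Averaging over $l$ gives $(z^\top\theta)^2\le2n\|Wz\|^2$. Therefore
$$Q\mathbf 1_{\rm good}=\psi^\top\vartheta\quad\text{for some }\|\vartheta\|\le\sqrt{2n}.\tag{4}$$

### A.3 The auxiliary run

Define an auxiliary run of Algorithm 1 that removes all pairs with inert states from each $G_h$ as soon as it is built. By Lemma 2.2, its regression means satisfy $q_h=\phi_h^\top\theta_h$ on every dataset. Call a pair *accurate* if, in this run,
$$|\hat v(s)-q(s,e)|+|\hat q(s,a)-q(s,a)|\le H\beta(s,a).$$

Condition on $D_{h+1},\dots,D_H$ and on the stage-$h$ pairs of $D_h$. At a regular pair, the unclipped prediction error is a linear combination of independent centered labels whose squared coefficients sum to $w^2$. Hoeffding's inequality gives $|\hat q-q|\le H\sqrt Lw$, except with probability $2e^{-2L}$. At other pairs this bound is automatic. By Markov's inequality, the actions violating it at a fixed state have target probability at most $1/n$, except with probability $2ne^{-2L}$. Each pair is thus inaccurate with probability at most $4ne^{-2L}$.

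It is therefore likely that $\mu_h(\text{inaccurate})\le N^{-4}$. The blocks processed after $D_h$ are independent of this fit, so it is likely that none of their stage-$h$ pairs is inaccurate.

An accurate logged pair that passes the test defining $G_h$ has $q_h(s,a)\ne q_h(s,e)$, so its state is live. The removal thus changes nothing at any pair where the algorithm evaluates $\mathbf 1_{G_h}$. By backward induction, the two runs have the same fits and the same output. **From here on we analyze the auxiliary run.**

Always $|f|\le H$. At an accurate pair, $|f|\le H\beta$ on $G$. Off $G$, either the test failed and $|f|\le2H\beta$, or the state is inert and $f$ vanishes at logged pairs. Hence
$$f^2\le4H^3c\quad\text{at accurate logged pairs.}\tag{5}$$
Lemma A.1 with $m=n/H$ gives $\mu(w^2)\le6dLH/n$. By Jensen's inequality and coverage, $\xi(\beta^2)\le6LC\mu(w^2)+3/n^2$. Together with (3), this yields
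$$\xi(c)\le47CdL^2/n\le x.\tag{6}$$

### A.4 Noise in the residual estimates

Define $Z_l\in W\mathcal Z$ by $z^\top(\hat\theta_l-\theta)=(Wz)^\top Z_l$ for all $z\in\mathcal Z$. Then
$$\hat f_l=f+\epsilon+\zeta^\top Z_l,\qquad|\epsilon|\le Hc,\tag{7}$$
where $\epsilon$ collects the omitted values at bad pairs.

Condition on the pilot and transport blocks, on $E_1,\dots,E_{l-1}$, and on the prefixes through $(S_h,A_h)$ of $E_l,\dots,E_L$. By the Markov property, the labels in $E_l$ remain independent with means $q_h$. For $z\in\mathcal Z$, the squared regression coefficients sum to $z^\top V_l^+z\le L\|Wz\|^2$. Projecting onto $W\mathcal Z$ and applying Hoeffding's inequality gives
$$\mathbb P(|v^\top Z_l|>HL\|v\|)\le2e^{-2L}\tag{8}$$
for every vector $v$ determined by the conditioning.

The weights $p_{h,i}$ use the regression blocks only through stages before $h$. Thus (8) applies to each vector $A\zeta_i$ in round $l<L$, and to $\sum_{\mathcal I}p_i\lambda_i\zeta_i$ when $l=L$. It is likely that all these bounds hold together.

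## B TRANSPORTING WEIGHT TO LIVE STATES

Throughout this section, condition on the pilot and regression blocks.

### B.1 One transport step

For $y\in\mathbb R^d$, define the price $\pi_y=\mathrm{clip}_{[0,1]}(y^\top\psi)+\mathbf 1_{\rm bad}$.

**Lemma B.1.** *Suppose $\sum p_i\le2$, and write $p_i'=k_i+u_i$.*

1. *Every $Q\in\mathcal V_h$ with $0\le Q\le1$ satisfies*
$$\Big|\sum_ip_i'Q(s_i,a_i)-\sum_i\big[k_iQ(s_i,a_i)+(p_i-k_i)Q(s_i,e)\big]\Big|\le3\gamma.$$
2. *Some $y$ with $\|y\|\le\sqrt{2n}$ satisfies*
$$\sum_i\big(y^\top\psi(s_i,a_i)\big)_+\le\frac{2\gamma}\kappa,\qquad\sum_{i:\,\pi_y(s_i,e)<\gamma/2}k_i\le2\gamma.$$

*Proof.* Keeping all weight costs at most $2\gamma$, so the computed point has $\Phi\le3\gamma$. By (4), the difference between $\sum u_iQ(s_i,a_i)$ and $\sum t_{ia}Q(s_i,a)$ is at most the third term of $\Phi$. The difference between the latter sum and $\sum(p_i-k_i)Q(s_i,e)$ is at most the second term. This proves part 1.

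Write the norm in $\Phi$ as a maximum over $\|y\|\le\sqrt{2n}$. Put
$$\ell_y(s)=\sum_ae_h(a\mid s)\big[\min\{1,y^\top\psi(s,a)\}+\mathbf 1_{\rm bad}(s,a)\big]\le\pi_y(s,e).$$
For fixed $y$ and $k$, minimizing over $t$ and $u$ gives
$$\sum_i[\gamma k_i+(p_i-k_i)\ell_y(s_i)]-\kappa\sum_i\big(y^\top\psi(s_i,a_i)\big)_+.$$
By the minimax theorem, some $y$ therefore satisfies
$$0\le\min\Phi=\sum_ip_i\min\{\gamma,\ell_y(s_i)\}-\kappa\sum_i\big(y^\top\psi(s_i,a_i)\big)_+.$$
This gives the first inequality of part 2. Subtracting the last two displays shows that the computed point has $\sum k_i(\gamma-\ell_y(s_i))_+\le\gamma^2$, which gives the second. □

Part 1 with $Q=1$ shows that the total weight grows by at most $3\gamma$ per stage. By induction, at all stages,
$$\sum_ip_{h,i}\le2,\qquad p_{h,i}\le1/n+H\kappa\le2C/(n\gamma).\tag{9}$$

### B.2 Accuracy on live states

Let $\hat\xi_h(g)=\sum_ip_{h,i}g(S_h^i,A_h^i)$, summed over the transport block.

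**Lemma B.2.** *For each $h$, fix a class $\mathcal T_h$ of $[0,1]$-valued functions on pairs that vanish at inert states. Suppose it has a sup-norm $1/n$-net of size at most $e^{dL}$. On likely events, all $h$ and all $g\in\mathcal T_h$ satisfy*
$$\Big|\sqrt{\hat\xi_h(g)}-\sqrt{\xi_h(g)}\Big|\le\sqrt\eta.\tag{10}$$

*Proof.* **Where weight is kept.** Let $\mathcal Y$ be a $1/n$-net of the radius-$\sqrt{2n}$ ball, of size at most $e^{dL}$. At stage $j$, let $\tilde y\in\mathcal Y$ be nearest to the vector of Lemma B.1, and set
$$B_j=\{s\text{ live}:\pi_{\tilde y}(s,e)\ge\gamma/4\}.$$
The weight kept at live states outside $B_j$ is at most $2\gamma$.

The unweighted sample mean of $\mathrm{clip}_{[0,1]}(\tilde y^\top\psi)$ is at most $2\gamma/(n\kappa)+1/n=2Hx/C+1/n$. Apply (2) with $u=2dL$ and a union bound over $\mathcal Y$. With (3), this gives $\mu_j(\pi_{\tilde y})=O(Hx/C)$. Markov's inequality and coverage then give
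$$d_j^e(B_j)=O(H\gamma).\tag{11}$$

**One-step concentration.** Let $\mathcal F_j$ consist of $\mathcal T_j$ and all functions
$$s\mapsto\iota\mathbf 1_B(s)+\mathbf 1_{B^c}(s)Q(s,e),$$
where $\iota\in\{0,1\}$, $B$ is one of the $|\mathcal Y|$ candidates for $B_j$, and $Q\in\mathcal V_j$ takes values in $[0,1]$. This class has a sup-norm $1/n$-net of size at most $e^{3dL}$.

Let $\bar\xi_j$ be the conditional mean of the measure $\hat\xi_j$, given the transport trajectories through their stage-$(j-1)$ pairs. In particular $\bar\xi_1=\xi_1$. This conditioning fixes the weights $p_{j,i}$ and leaves the stage-$j$ pairs independent. By (2) with $u=4dL$, (9) and the net, it is likely that
$$\Big|\sqrt{\hat\xi_j(F)}-\sqrt{\bar\xi_j(F)}\Big|=O(\sqrt\gamma)\quad\text{for all }F\in\mathcal F_j.\tag{12}$$
Because this bound is uniform, it applies to functions chosen after seeing the whole block.

**Two comparison processes.** Fix $g\in\mathcal T_h$ and put $F_h^\pm=g$. For $j<h$, define backward
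$$Q_j^\pm=P_jF_{j+1}^\pm(\cdot,b),\qquad F_j^\pm(s)=Q_j^\pm(s,e)\quad\text{for }s\notin B_j,$$
with $F_j^+=1$ and $F_j^-=0$ on $B_j$. The functions $F_j^\pm-Q_j^\pm(\cdot,e)$ and $g(\cdot,b)$ vanish on inert states. Unrolling under $e$ and using Lemma 2.1 shows that $Q_j^\pm\in\mathcal Q_j$. In particular $F_j^\pm\in\mathcal F_j$.

Apply part 1 of Lemma B.1 to $Q_j^\pm$. Its first sum is $\bar\xi_{j+1}(F_{j+1}^\pm)$. The bracket in its second sum behaves as follows.

- At an inert state it equals $p_iF_j^\pm(s_i)$, by Lemma 2.1.
- On $B_j$ it lies in $[0,p_i]$, hence between $p_iF_j^-(s_i)$ and $p_iF_j^+(s_i)$.
- At other live states it differs from $p_iF_j^\pm(s_i)$ by at most $k_i$, and these $k_i$ sum to at most $2\gamma$.

Consequently,
$$\bar\xi_{j+1}(F_{j+1}^+)\le\hat\xi_j(F_j^+)+5\gamma,\qquad\bar\xi_{j+1}(F_{j+1}^-)\ge\hat\xi_j(F_j^-)-5\gamma.$$
Take square roots and alternate these inequalities with (12). This gives
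$$\sqrt{\xi_1(F_1^-)}-O(H\sqrt\gamma)\le\sqrt{\hat\xi_h(g)}\le\sqrt{\xi_1(F_1^+)}+O(H\sqrt\gamma).$$
Finally, $\xi_1(F_1^\pm)$ is the target's expectation of $g(S_h,b)$, with the payoff changed to one or zero if the path first enters some $B_j$. By (11), it differs from $\xi_h(g)$ by $O(H^2\gamma)$. The total error is $O(H\sqrt\gamma)$, which is at most $\sqrt\eta$ for large $L_0$. □

### B.3 What selection needs

Fix a stage, and put $\Lambda=\sqrt{H^3x\eta}=\sqrt L\,H^{5/2}x^{3/4}$. Call an index $i$ live if $s_i$ is live.

**Lemma B.3.** *On likely events, the following hold.*

1. $\big|\sum_{i\in\mathcal I}p_if_i-\xi(f)\big|=O(L\Lambda)$.
2. *There is a set $\mathcal C\subseteq\mathcal I$ with*
$$\sum_{\mathcal C}p_i\zeta_i\zeta_i^\top\preceq\frac xdI,\qquad\sum_{\mathcal C}p_ic_i\le4x,\qquad\sum_{i\in\mathcal I\setminus\mathcal C\ \rm live}p_i\le8\eta.$$

*Proof.* We apply Lemma B.2 to $2L+1$ individual functions and to one Lipschitz family indexed by a radius-$\sqrt n$ ball. Together they meet its net condition. We often use the consequence $\hat\xi(g)\le2\xi(g)+2\eta$ of (10).

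**Part 1.** Let $f^\circ$ equal $f$ at accurate logged pairs with $c\le\tau$, and zero elsewhere. All transport pairs are accurate, so $\sum_{\mathcal I}p_if_i=\hat\xi(f^\circ)$. By (5) and (6),
$$|\xi(f-f^\circ)|\le\frac{2H^{3/2}x}{\sqrt\tau}+CHN^{-4}\le3\Lambda,\qquad\xi\big((f^\circ)^2\big)\le4H^3x,\qquad|f^\circ|\le M_0:=\frac{2\Lambda}\eta.$$
For $0\le j<L$, let $M_j=2^{-j}M_0$ and
$$g_j^\pm=\pm M_j^{-1}f^\circ\,\mathbf 1\{M_j/2<\pm f^\circ\le M_j\}.$$
Each such $g$ satisfies $g\le2g^2$, so $\xi(g)\le8H^3x/M_j^2$. By (10),
$$M_j|\hat\xi(g)-\xi(g)|\le M_j\big(2\sqrt{\eta\,\xi(g)}+\eta\big)\le8\Lambda.$$
Values of $|f^\circ|$ that are at most $2^{-L}M_0$ contribute at most $3\cdot2^{-L}M_0\le\Lambda$. Summing proves part 1.

**Part 2.** The test $(c/\tau)\mathbf 1\{\text{live},\,c\le\tau\}$ gives
$$\sum_{i\in\mathcal I\ \rm live}p_ic_i\le2x+2\eta\tau=4x.$$
By (3), Jensen's inequality and coverage, $\xi((v^\top\zeta)^2)\le8CL\|v\|^2/n$. The tests $\mathbf 1_{\rm live}\min\{1,(v^\top\zeta)^2\}$ therefore give
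$$\sum_{i\ \rm live}p_i\min\{1,(v^\top\zeta_i)^2\}\le16CL\|v\|^2/n+2\eta\tag{13}$$
for $\|v\|\le\sqrt n$. For larger $v$, (13) follows from (9).

Minimize $\sum_{\rm live}p_i(1-\chi_i)$ over $\chi_i\in[0,1]$, subject to $\sum_{\rm live}p_i\chi_i\zeta_i\zeta_i^\top\preceq(32CL/n)I$. The point $\chi=0$ satisfies the matrix constraint strictly, so by duality the minimum equals
$$\sup_{\Gamma\succeq0}\ \sum_{i\ \rm live}p_i\min\{1,\zeta_i^\top\Gamma\zeta_i\}-\frac{32CL}n\operatorname{tr}\Gamma.$$
A standard normal $X$ has $\mathbb E\min\{1,X^2\}>1/2$. For $v\sim N(0,\Gamma)$, it follows that $\min\{1,\zeta^\top\Gamma\zeta\}\le2\,\mathbb E\min\{1,(v^\top\zeta)^2\}$. Averaging (13) bounds the supremum by $4\eta$.

Let $\mathcal C$ be the set of live $i\in\mathcal I$ with $\chi_i\ge1/2$ at a minimizer. Its covariance is at most $(64CL/n)I\preceq(x/d)I$, and the omitted live weight is at most $8\eta$. □

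## C SELECTION AND THE ERROR BOUND

Fix a stage and work on all the likely events above. Unmarked sums run over $\mathcal I$.

### C.1 One packing step

**Lemma C.1.** *If $z=\mathrm{Pack}(m)$, then $\sum_{\mathcal C}(1-z_i)m_i\le(2/K)\sum m_i$.*

*Proof.* By Lemma B.3, the vector $z'=(1-1/K)z+(1-z)\mathbf 1_{\mathcal C}$ belongs to $\mathcal K$. Hence $\sum m_iz_i'\le\sum m_iz_i+K^{-1}\sum m_i$. Rearrange and use $z_i\le1$. □

After initialization, $\sum_{\mathcal C}p_i(1-\lambda_i)\le4/K$. Since $\lambda$ only increases, in every round
$$\sum_{\mathcal C}p_i(1-\lambda_i)\Big(1+\frac{c_i}{Kx}\Big)\le\frac8K.\tag{14}$$

### C.2 Contraction of the uncorrected residual

In a given round, write $\|g\|_\omega^2=\sum\omega_ig_i^2$. Let $f^{\mathcal C}=f\mathbf 1_{\mathcal C}$ and $T=\|f^{\mathcal C}\|_\omega$. Let $T'$ be the same quantity after the update, which replaces $\omega_i$ by $\omega_i(1-z_i)$.

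**Lemma C.2.** *In every round, $T'\le\frac34T+HL\sqrt{2x/K}+10\sqrt K\Lambda$.*

*Proof.* By (7), $\hat f_l=f^{\mathcal C}+\epsilon'+\zeta^\top Z_l$, where $\epsilon'=\epsilon+f\mathbf 1_{\mathcal I\setminus\mathcal C}$. Define the ridge operator
$$(\Pi g)_i=\zeta_i^\top A\sum_j\omega_j\zeta_jg_j.$$
It is self-adjoint for the weights $\omega$, with spectrum in $[0,1]$, and $y=(I-\Pi)\hat f_l$. With $M=\sum\omega_i\zeta_i\zeta_i^\top$, the inequality $t/(x/d+t)^2\le d/(4x)$ gives
$$AMA\preceq\frac d{4x}I.\tag{15}$$

**Signal.** Let $v=\sum_{\mathcal C}\omega_i\zeta_if_i$. Since $\omega_i\le p_i$, Cauchy–Schwarz and Lemma B.3 give $\|v\|^2\le(x/d)T^2$. By (15),
$$\|\Pi f^{\mathcal C}\|_\omega^2=v^\top AMAv\le T^2/4.$$

**Noise.** The vector $\nu=(I-\Pi)(\zeta^\top Z_l)$ has entries $\nu_i=(x/d)\zeta_i^\top AZ_l$. By (8), $|\nu_i|\le\sigma_i$. By (15),
$$\|\sigma\|_\omega^2=(HLx/d)^2\operatorname{tr}(AMA)\le H^2L^2x/4.$$

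**Remainder.** We have $\omega_ic_i\le Kxp_i$ and $c_i\le\tau\le\eta$. Thus $\|\epsilon\|_\omega^2\le2H^2Kx\tau\le2K\Lambda^2$. Since $f$ vanishes at inert indices, (5) and Lemma B.3 give $\|f\mathbf 1_{\mathcal I\setminus\mathcal C}\|_\omega^2\le4H^3Kx\cdot8\eta=32K\Lambda^2$. Hence $\|\epsilon'\|_\omega\le8\sqrt K\Lambda$.

These bounds give $\big\||y|+\sigma\big\|_\omega\le T+\|\epsilon'\|_\omega+HL\sqrt x$. Now use the identity
$$f^{\mathcal C}=(y-\nu)+\Pi f^{\mathcal C}-(I-\Pi)\epsilon'.$$
Take its norm over $\mathcal C$ with the updated weights. Apply Lemma C.1 to the first term, and bound the other two by their $\omega$-norms:
$$T'\le\sqrt{2/K}\,\big(T+\|\epsilon'\|_\omega+HL\sqrt x\big)+T/2+\|\epsilon'\|_\omega.$$
Since $K\ge32$, we have $\sqrt{2/K}\le1/4$, and the claim follows. □

### C.3 Proofs of Theorem 3.1 and Corollary 3.2

Initially $T\le\sqrt2H$. After $L-1$ rounds, Lemma C.2 gives $T=O(HL\sqrt{x/K}+\sqrt K\Lambda)$. By Cauchy–Schwarz and (14),
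$$\sum_{\mathcal C}p_i(1-\lambda_i)|f_i|\le\sqrt{8/K}\;T=O\big(HL\sqrt x/K+\Lambda\big).$$
Indices outside $\mathcal C$ contribute at most $8\eta\cdot2H^{3/2}\sqrt\tau=16\Lambda$.

The final $\lambda$ is at most the sum of $L$ points of $\mathcal K$. Therefore $\sum p_i\lambda_i|\epsilon_i|\le4HLKx$. Cauchy–Schwarz and (9) also give $\|\sum p_i\lambda_i\zeta_i\|\le\sqrt{2LKx/d}$. By (7),
$$\hat F_h-\sum p_if_i=\sum p_i\lambda_i\epsilon_i+\Big(\sum p_i\lambda_i\zeta_i\Big)^{\!\top}Z_L-\sum p_i(1-\lambda_i)f_i.$$
Combining these bounds with (8) and part 1 of Lemma B.3 yields
$$\begin{aligned}|\hat F_h-\xi_h(f_h)|&=O\Big(HLKx+HL^{3/2}\sqrt{Kx/d}+HL\sqrt x/K+L\Lambda\Big)\\&=O\Big(L^{3/2}\big[Hd^{-1/3}\sqrt x+H^{5/2}x^{3/4}\big]\Big).\end{aligned}$$

By Hoeffding's inequality, it is likely that $|\bar U_1-\mathbb E_bU_1|\le H\sqrt{L/n}$. Sum over stages, use (1), and substitute $x\le5CdL^4/N$. This gives the bound of Theorem 3.1. The total failure probability is $O(HN^{-3})$, which is below $1/4$ because $N\ge100H^2L^3$. Solving for $N$ and taking a median proves Corollary 3.2.

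**Computation.** Apart from linear algebra, the algorithm solves $O(HL)$ convex programs, each with $O(n|\mathcal A|)$ variables. Consider a convex body in $\mathbb R^m$ that contains a ball of radius $r$ and lies in one of radius $R$. Given separation and subgradient oracles, the ellipsoid method minimizes a convex function bounded by $B$ to accuracy $\epsilon$ in $O(m^2\log(BR/(r\epsilon)))$ iterations (Bubeck, 2015, Theorem 2.4).

In Step 3, discard variables forced to zero and divide the others by their largest possible values. The domain then lies in the unit cube and contains the cube $[0,1/2]^m$. In Step 4, $\mathcal K$ contains $[0,x/(8d)]^{\mathcal I}$, and symmetric elimination separates its matrix constraint. All radius ratios and relative accuracies are polynomial, so the operation count is polynomial. □

## D PROOF OF THE LOWER BOUND

Notation in this section is independent of Sections A–C. Put
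$$D=\lfloor(d-1)/2\rfloor,\quad p=4/C,\quad n=\max\{D,pN\},\quad r=\lceil\log_2D\rceil,\quad\sigma=\tfrac14\sqrt{D/n},\quad t=\frac{\alpha\sigma}{200r^3}.$$
We use two values of $\alpha\in(0,1]$. In **Case 1**, $\alpha=D^{-1/3}$. In **Case 2**, $\alpha=(D/n)^{1/4}$.

### D.1 A reduced experiment and its MDP

A parameter has two parts. The first is a list of means $\theta_1,\dots,\theta_D\in[0,1]$ for $D$ *ordinary* actions. The second is a *probe bandit*: further actions with means $\vartheta_a\in[0,1]$, a public target law $e_*$, and a logging law $b_*\ge e_*/2$. Outside a public set of at most $D+1$ probe actions, all probe means are zero. Put
$$v=\sum_ae_*(a)\vartheta_a,\qquad\bar\theta=\frac1D\sum_k\theta_k,\qquad S=\{k:\theta_k\ne v\}.$$
The parameter is *valid* if $|S|\le\alpha D$.

The *reduced experiment* consists of $N$ iid observations. With probability $p(1-\alpha)$, an observation is a uniform ordinary action and a Bernoulli draw with its mean. With probability $p\alpha$, it is an action from $b_*$ and a Bernoulli draw with its mean. Otherwise it is empty.

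**Lemma D.1.** *Suppose either that $H\ge2\log_2N+20$, or that $H\ge3$ and the probe has one action. There is an $H'\ge H/3$ for which each valid parameter defines a random instance with the following properties.*

1. *Its public inputs are common to all parameters. It satisfies Assumptions 1 and 2 and the norm bounds of Theorem 5.1.*
2. *Its return is $J(e)=H'\big[\frac{1+\alpha}2v+\frac{1-\alpha}2\bar\theta\big]$.*
3. *Its averaged data law is within total variation $0.02$ of a parameter-free randomization of the reduced experiment.*

*Proof.* We treat the long horizon first. Let $\ell=\lceil\log_2(100N)\rceil$ and $H'=H-\ell-2\ge H/2$. Every unlisted action has zero feature and leads to a sink with zero reward and zero features. In absorbing states, both policies play the same fixed action.

**Construction.** At the root, the target plays an informative action. The logger plays it with probability $p$ and otherwise goes to the sink. The informative action sets a latent bit to $0$. During the next $\ell$ stages, action *stay* keeps the bit and action *mix* redraws it uniformly. The target always stays, while the logger chooses uniformly between the two.

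The final bit selects a latent state at stage $\ell+2$ as follows, where $w=(1-\alpha)/(2D)$.

| State | Probability given bit 0 | Probability given bit 1 | Logger | Target |
|---|---|---|---|---|
| $o_k$, $k\notin S$ | $2w$ | $0$ | $k$ | $k$ |
| $g_k$, $k\notin S$ | $0$ | $2w$ | $k$ | $e_*$ |
| $o_k$, $k\in S$ | $w$ | $w$ | $k$ | $k$ |
| $g_k$, $k\in S$ | $2w$ | $2w$ | half $k$, half $b_*$ | $e_*$ |
| $g_0$ | $\alpha-w\lvert S\rvert$ | $\alpha-w\lvert S\rvert$ | $b_*$ | $e_*$ |

Validity makes all entries nonnegative, and both probability columns sum to one. At any of these states, an action succeeds with probability equal to its mean. Success leads to an absorbing state that pays one at each of the remaining $H'$ stages. Failure leads to the sink. No other reward is paid.

To hide the latent states, replace each bit value at each stage, and each of $g_0,\dots,g_D$, by $M$ copies. Transitions choose a copy uniformly. At each bit stage, and among the $g$-states, assign public names to the copies by a uniform random permutation.

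**Realizability.** At stage $\ell+2$, use one-hot action features for the at most $2D+1$ actions whose means can be nonzero. At later stages, use the indicator of the paying state. These features represent every policy's values.

For $k\notin S$, every replacement policy has value $H'v$ at both $o_k$ and $g_k$, since action $k$ and a draw from $e_*$ both have mean $v$. The two probability columns differ only by moving mass between these states. Both bit values therefore have the same continuation value under every replacement policy. One constant feature thus represents the informative root action and the actions stay and mix. The norm bounds follow, and neither the features nor the target depend on hidden information.

**Coverage and return.** The root ratio is $1/p$. Given an informative start, the logger has bit $0$ with probability at least $1/2$ at every stage. Ratios at the bit stages are therefore at most $4/p$, and ratios at each $o_k$ are at most $2/p$. The target visits $g_k$ only for $k\in S\cup\{0\}$. There the state ratio is $1/p$ and the action ratio is at most $4$. Later stages preserve domination, so coverage holds with $4/p=C$. The first column gives $J(e)/H'=v+w\sum_k(\theta_k-v)$, which is property 2.

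**Data.** Except with probability $N2^{-\ell}\le0.01$, every informative trajectory mixes at least once. Its final bit is then uniform and independent of its action sequence. Under a uniform bit, action $k$ is played at $o_k$ with probability $w$, and at a $g$-state with probability $w$. A draw from $b_*$ is played at a $g$-state with probability $\alpha$. This is the reduced experiment with an extra fair coin.

Except with probability $HN^2/M$, no copy is visited twice. In that case the observed names are uniform samples without replacement, independent of the latent paths. Taking $M$ large proves property 3.

**Short horizon.** Now take $\ell=0$ and $H'=H-2\ge H/3$. Give the root $M^2$ informative actions with a common feature, and let the target be uniform on them. A hidden uniform subset of $M$ actions produces bit $1$, and the others produce bit $0$. The logger spreads mass $p/2$ uniformly over each of the two groups. At $g_k$ with $k\notin S$, it now plays the single probe action with probability $1/M$.

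Both logged actions at these states have mean $v$, so realizability and the return are unchanged. Root ratios are at most $2/p$. Each new target pair has ratio $(2w/M)/(pw/M)=2/p$. The change of logger, and repetitions of root actions or copies, affect the data law by $O(N^2/M)$. Taking $M$ large finishes the proof. □

### D.2 Hiding a shift among the ordinary actions

We build priors indexed by $\iota\in\{0,1\}$ under which $v=v_\iota:=1/2+\iota t$.

Let $u=tr/\sigma=\alpha/(200r^2)$, and let $\ell_j$ be the Lagrange polynomials for the nodes $-r,\dots,r$. For $j\ne0$,
$$|\ell_j(u)|=\frac{u\prod_{i=1}^r(i^2-u^2)}{|u-j|\,(r+j)!\,(r-j)!}\le2u.$$
The signed measure $\nu=\sum_{j\ne0}\ell_j(u)(\delta_j-\delta_0)$ agrees with $\delta_u-\delta_0$ on polynomials of degree at most $2r$. Its positive and negative parts have a common mass $m_0\le4ur\le\alpha/50$. Hence the probability laws
$$P_0=\frac{\delta_0+\nu^+}{1+m_0},\qquad P_1=\frac{\delta_u+\nu^-}{1+m_0}$$
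have the same first $2r$ moments. Under prior $\iota$, take $\theta_k=1/2+\sigma X_k/r$, with $X_k$ iid from $P_\iota$.

Then $\mathbb P(\theta_k\ne v_\iota)\le\alpha/50$. By Markov's inequality, the parameter is valid with probability at least $0.98$. The mean $\mathbb E\bar\theta$ is the same under both priors, and $\operatorname{Var}\bar\theta\le\alpha\sigma^2/D$. Whenever $\alpha\ge D^{-1/3}$, Chebyshev's inequality gives
$$\mathbb P(|\bar\theta-\mathbb E\bar\theta|>t/8)=O(r^6D^{-2/3})\le0.03\tag{16}$$
for large $d_0$.

Suppose action $k$ is observed $m$ times, and code its outcomes as signs $\epsilon_1,\dots,\epsilon_m$. Their likelihood relative to uniform signs is $\prod_i(1+(2\theta_k-1)\epsilon_i)$. Expand this product and average over each prior. By Parseval's identity and moment matching, the squared total variation distance between the two mixtures is at most $\sum_{j>2r}\binom mj(2\sigma)^{2j}$.

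The count $m$ is binomial with mean at most $n/D$, so $\mathbb E\binom mj\le(n/D)^j$. The expected distance is therefore at most $(\sum_{j>2r}4^{-j})^{1/2}\le4^{-r}$. All ordinary actions together contribute at most $D4^{-r}\le1/D$.

### D.3 Hiding the same shift in the probe

**Case 1.** The probe is one action with mean $v_\iota$. It is observed at most $\alpha n$ times in expectation. The relative entropy between the two laws is at most
$$4\alpha nt^2\le\frac{\alpha^3D}{4\cdot200^2}=\frac1{160000}.$$
By Pinsker's inequality, their total variation distance is below $0.01$.

**Case 2.** Lagrange extrapolation from the nodes $1^2,\dots,r^2$ gives $g(0)=\sum_j\omega_jg(j^2)$ for every polynomial $g$ of degree below $r$. Here
$$\omega_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2},\qquad|\omega_j|=\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le2,\qquad\sum_j\omega_j=1.$$
Put $\Omega=\sum_j|\omega_j|\le2r$ and $\pi=\Omega t$. The definitions of $t$, $\sigma$ and $\alpha$ give
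$$\pi r^2\le1/400,\qquad\alpha n\pi r^2/D\le1/400.\tag{17}$$

The probe has one common action and $D$ pairs, each consisting of a signal action and a filler. Independently for each pair, draw $j$ with probability $|\omega_j|/\Omega$.

- The signal has mean $\frac12[1+(2\iota-1)\operatorname{sign}\omega_j]\in\{0,1\}$, target probability $\pi/D$ and logging probability $\pi j^2/D$.
- The filler has mean zero, target probability zero and logging probability $\pi(r^2-j^2)/D$.

The common action has target probability $1-\pi$ and logging probability $1-\pi r^2$. Thus $b_*\ge e_*/2$. Define its mean $\vartheta_0$ by $(1-\pi)\vartheta_0+\pi\bar\vartheta=v_\iota$, where $\bar\vartheta$ is the average signal mean. Then $v=v_\iota$ exactly, and $\vartheta_0\in[0.49,0.51]$.

Since $\pi\mathbb E\bar\vartheta=\pi/2+(\iota-1/2)t$, both priors give
$$\mathbb E\vartheta_0=\frac12+\frac t{2(1-\pi)},\qquad\operatorname{Var}\vartheta_0\le\frac{\pi^2}D.$$
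Replacing $\vartheta_0$ by its expectation costs average relative entropy at most $5\alpha n\pi^2/D$. By (17) and Pinsker's inequality, this changes each mixture by at most $0.004$ in total variation.

Each pair has the fixed logging probability $\pi r^2/D$. By (17), all pairs are observed fewer than $r$ times, except with probability $D\,400^{-r}\le1/D$. Consider a pair observed $m<r$ times. The sequence containing only fillers has the same probability under both priors. For a sequence with $k\ge1$ signals and a given signal outcome, the two probabilities differ by
$$\pm\frac1\Omega\sum_j\omega_j\Big(\frac{j^2}{r^2}\Big)^k\Big(1-\frac{j^2}{r^2}\Big)^{m-k}=0,$$
because the polynomial has degree below $r$ and vanishes at zero. The probe thus contributes at most $0.008+1/D$.

### D.4 Proof of Theorem 5.1

Use either case with $\alpha\ge D^{-1/3}$, and draw the ordinary and probe parameters independently given $\iota$. Record for each observation whether it is empty, an ordinary action $k$, the single or common probe action, or a given probe pair. This record has a parameter-free law. Given the record, the ordinary and probe outcomes are independent. By Sections D.2 and D.3, the two mixtures of the reduced experiment are within total variation $0.1$ for large $d_0$.

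Put
$$j_\iota=H'\Big[\frac{1+\alpha}2v_\iota+\frac{1-\alpha}2\mathbb E\bar\theta\Big],\qquad\text{so that}\qquad j_1-j_0\ge H't/2.$$
By Lemma D.1 and (16), with prior probability at least $0.95$ the parameter is valid and $|J(e)-j_\iota|\le H't/16$.

Suppose an estimator had error below $H't/8$ with probability above $3/4$ on every instance of the family. Apply it to the randomized reduced experiment and report the nearer $j_\iota$. Under each prior, this test errs with probability at most $0.25+0.02+0.05=0.32$. That requires total variation at least $0.36$, a contradiction.

Some instance therefore forces error at least $H't/8$ with probability at least $1/4$. This error is at least a constant times
$$\frac H{\log^3d}\sqrt{\frac{D^{1/3}}n}\quad\text{in Case 1},\qquad\frac H{\log^3d}\Big(\frac Dn\Big)^{3/4}\quad\text{in Case 2}.$$
For part (a), choose the case with the larger $\alpha$ and substitute $n=\max\{D,4N/C\}$. For part (b), choose Case 1 with the short-horizon construction, where $n=4N/C$. □
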